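# Spectral GNN Stability Depends on How Well the Filter Can Be Approximated: Matching Bounds under the Tree Mover's Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability theorem of Guo et al. (2025) for spectral graph neural networks involves two quantities: the monomial coefficients of the filter, and a modified tree mover's distance whose trees are as tall as the filter's order. The coefficients of a bounded, slowly varying filter can be exponentially large, and the guarantee is then uninformative.

We strengthen the theorem in two ways. (1) The coefficients of the filter can be replaced by those of any polynomial that approximates it. (2) When degree ratios and feature norms are controlled, trees of height $N$ suffice for polynomials of order $2N-1$. We then prove that the resulting bound is optimal **for every continuous filter, every height and every distance**, up to a constant factor and a rescaling of the distance by $O(N^{5/2})$.

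As consequences, Lipschitz polynomial filters of any order have modulus of continuity $O(1/\log(1/\varepsilon))$, which is sharp. We also find the exact Hölder exponent of every analytic filter, and the stability threshold $e^{-\pi K/4}$ for bounded filters of order $K$.

## 1. Introduction

A spectral GNN for graph classification transforms the node features, applies a filter $h$, and pools over the nodes. For $h(\lambda)=\sum_{k\le K}\alpha_k\lambda^k$, Guo et al. (2025, Theorems 4.8 and D.5) bound the difference between its outputs on two graphs by a multiple of

$$\sum_{k=0}^K|\alpha_k|\,\tau_k\;\le\;\max_k|\alpha_k|\sum_{k=0}^K\tau_k, \tag{1}$$

where $\tau_k=\mathrm{TMD}^{k+1}$ is their modified tree mover's distance. This leaves two questions.

- **Do the coefficients govern stability?** Two filters with almost the same frequency response can have coefficients that differ by an exponential factor.
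- **How much does the distance control?** The proof of (1) extracts one linear statistic from each $\tau_k$, although $\tau_k$ compares entire computation trees.

Both are answered by the quantity

$$\mathcal K_M(h,\varepsilon)=\min_{\deg p\le M}\Big\{\|h-p\|_\infty+\varepsilon\|p\|_{\rm c}\Big\}. \tag{2}$$

Here $\|\cdot\|_\infty$ is the maximum norm on $[-1,1]$, and $\|p\|_{\rm c}=\max_j|p_j|$ is the largest monomial coefficient in absolute value. This is a $K$-functional in the sense of Peetre. Our main result, Theorem 4.1, shows that the worst output change per node, $\Omega_N(h,\varepsilon)$, at distance $\varepsilon$ per node and tree height $N$, satisfies

$$\mathcal K_{2N-1}\Big(h,\frac{\varepsilon}{100N^{5/2}}\Big)\;\lesssim\;\Omega_N(h,\varepsilon)\;\lesssim\;\mathcal K_{2N-1}(h,\varepsilon).$$

The estimate (1) corresponds to the single choice $p=h$. Section 3 gives the upper bounds. Section 4 gives the lower bound and its consequences. The proofs are in Appendix B.

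## 2. Background

### 2.1. Spectral GNNs for Graph Classification

**Graph.** Graphs are finite, simple and undirected, with no isolated nodes. Node $v$ has degree $d_v$ and feature vector $\mathbf x_v$, and vector norms are Euclidean. The matrix $\mathbf P=\mathbf D^{-1}\mathbf A$ is similar to the symmetric matrix $\hat{\mathbf P}=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. Hence $h(\mathbf P)$ is defined for every continuous $h:[-1,1]\to\mathbb R$.

**Network.** Let $\mathbf Z$ have rows $f(\mathbf x_v)$, where $f$ is a feature map. The output is

$$F_h(\mathcal G)=\phi(\mathrm{pool}_h(\mathcal G)),\qquad \mathrm{pool}_h(\mathcal G)=\mathbf 1^\top h(\mathbf P)\mathbf Z .$$

The readout $\phi$ is $K_\phi$-Lipschitz. The map $f$ is $L$-Lipschitz and satisfies $\|f(\mathbf x)\|\le L\|\mathbf x\|$ on the features in use. Guo et al. take $f(\mathbf x)=\sigma(\sigma(\mathbf x\mathbf W_1)\mathbf W_2)$ with $\|\mathbf W_i\|\le c_W$ and $\sigma$ being $K_\sigma$-Lipschitz. If $\sigma(0)=0$, then $L=c_W^2K_\sigma^2$ works.

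All our lower bounds use the *identity network*: positive scalar features, ReLU activations, unit weights and $\phi=\mathrm{id}$.

**Admissible graphs.** Fix $\kappa\ge2$ and $c_X\ge2$. A graph is *admissible* if $\max_vd_v\le\kappa\min_vd_v$ and $1\le\|\mathbf x_v\|\le c_X$ for all $v$. One-hot and unit-norm features qualify, and the degrees themselves may be arbitrarily large. On admissible graphs every Lipschitz $f$ is allowed, with $L=\mathrm{Lip}(f)+\|f(0)\|$.

### 2.2. The Modified Tree Mover's Distance

We restate the distance of Guo et al. (2025, Definitions D.3 and D.4), which adapts that of Chuang & Jegelka (2022).

**Trees.** The computation tree of height $k$ at $v_0$ has as its level-$t$ nodes the walks $\gamma=(v_0,\dots,v_t)$, for $0\le t\le k$. Such a walk has weight $q(\gamma)=1/(d_{v_0}\cdots d_{v_{t-1}})$. A leaf carries the label $q(\gamma)\mathbf x_{v_k}$. The weight of a node equals the total weight of the leaves below it.

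**Distance.** Two leaves are compared by the norm of the difference of their labels. Two taller trees are compared by unnormalized optimal transport between their child subtrees, after the smaller multiset is padded with blanks. Sending a subtree to a blank costs the sum of the norms of its labels. The same transport problem between the height-$k$ trees of two graphs defines $\tau_k=\tau_k(\mathcal G_a,\mathcal G_b)$.

**Alignments.** Each of these transport problems has a permutation among its optimal solutions. So $\tau_k$ is the least cost of an *alignment*, defined as follows. If the graphs have $n_a$ and $n_b$ nodes, match $\min(n_a,n_b)$ roots. Below each matched pair of non-leaf walks ending at $u$ and $v$, match $\min(d_u,d_v)$ children. Matched leaves pay the norm of their label difference, and unmatched leaves pay the norm of their label. By the triangle inequality, matching fewer roots or children still gives an upper bound on $\tau_k$.

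## 3. On the Role of the Polynomial Coefficients

### 3.1. The Concern

Let $T_K$ be the Chebyshev polynomial. The filter $(1-\lambda^2)T_{K-2}(\lambda)/K$ is $1$-Lipschitz and bounded by $1/K$, yet its largest coefficient is $(1+\sqrt2)^{K+o(K)}$. Adding it to a given filter changes the output on an admissible graph by $O(1/K)$ per node. The same addition makes the right side of (1) exponentially large.

### 3.2. Previous Discussions

**Tree distances.** Lipschitz bounds for message passing under tree-based distances were proved by Chuang & Jegelka (2022), Böker et al. (2023), Chen et al. (2023) and Vasileiou et al. (2024). Their constants accumulate layer by layer. Chen et al. describe their distance through coupled random walks, a viewpoint we also use. For spectral filters, the closest result we know is (1).

**Spectral stability.** Gama et al. (2020) and Kenlay et al. (2020) treat perturbations that are small in operator norm, which a small tree distance does not imply. Martirosyan et al. (2026) obtain basis-dependent bounds for feature perturbations on one fixed graph.

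**Noisy moments.** Kong & Valiant (2017) trade approximation error against coefficient size to recover a distribution from noisy moments, and Cohen-Steiner et al. (2018) apply this to graph spectra. We borrow that trade-off. Jin et al. (2023) and Peng et al. (2026) prove exponential lower bounds for estimating spectra from random walks. Those results concern the eigenvalue distribution, tested against the whole Lipschitz class. Our lower bound treats each filter separately and has to make whole computation trees close.

### 3.3. Stability through an Approximating Filter

Our first bound holds on all graphs. Put

$$\Gamma(\mathcal G)=\Big(\sum_v d_v^{-1}\Big)^{1/2}\Big(\sum_v d_v\|\mathbf x_v\|^2\Big)^{1/2}.$$

**Theorem 3.1.** *Let $f$ be positively homogeneous. For any two graphs, any continuous filter $h$ and any polynomial $p$,*

$$\|F_h(\mathcal G_a)-F_h(\mathcal G_b)\|\le K_\phi L\Big[\sum_k|p_k|\,\tau_k+\big(\Gamma(\mathcal G_a)+\Gamma(\mathcal G_b)\big)\|h-p\|_\infty\Big].$$

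*Remark* 3.2. Taking $p=h$ gives Theorem D.5 of Guo et al. Their Eq. (20) moves the walk weights inside the activation, so we read their theorem as one about positively homogeneous activations such as ReLU. Theorem 3.4 below needs no homogeneity.

Some information about the degrees is necessary for any improvement of the left side of (1).

**Proposition 3.3.** *Let $h=\sum_{k\le K}\alpha_k\lambda^k$ with $K\ge1$, let $t_0,\dots,t_K\in[0,1]$, and let $\eta>0$. There are two graphs with the same number $n$ of nodes and features in $[1,2]$ such that $\tau_k\le(t_k+\eta)n$ for all $k\le K$, while the outputs of the identity network differ by at least $(\sum_k|\alpha_k|t_k-\eta)n$.*

On admissible graphs, trees of half the height are enough.

**Theorem 3.4.** *Let $\mathcal G_a,\mathcal G_b$ be admissible, with at most $n$ nodes each. If $N\ge1$ and $\sum_{k=0}^N\tau_k\le\varepsilon n$, then for every continuous $h$,*

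$$\|F_h(\mathcal G_a)-F_h(\mathcal G_b)\|\le12\kappa c_XK_\phi L\,n\,\mathcal K_{2N-1}(h,\varepsilon).$$

By reversibility, a long walk can be read as two short walks from a common root. The same principle underlies the order $2N-1$ in Gauss–Lanczos quadrature (Golub & Meurant, 2010).

## 4. On the Limits of Stability and Generalization

### 4.1. The Concern

Theorem 3.4 still uses only linear statistics of the trees. One might hope for a better bound from their nonlinear structure. We show that this gains at most a polynomial factor in $N$.

### 4.2. The Worst Case for Every Filter

Define $\Omega_N(h,\varepsilon)$ as the supremum of

$$\frac{\|F_h(\mathcal G_a)-F_h(\mathcal G_b)\|}{K_\phi L\,n}$$

over all networks with filter $h$, all $n$, and all admissible pairs with at most $n$ nodes each and $\sum_{k=0}^N\tau_k\le\varepsilon n$.

**Theorem 4.1 (Main theorem).** *For every continuous $h:[-1,1]\to\mathbb R$, every $N\ge1$ and every $\varepsilon>0$,*

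$$\frac1{20}\,\mathcal K_{2N-1}\Big(h,\frac{\varepsilon}{100N^{5/2}}\Big)\;\le\;\Omega_N(h,\varepsilon)\;\le\;12\kappa c_X\,\mathcal K_{2N-1}(h,\varepsilon).$$

*The lower bound is witnessed by the identity network on one graph of degree ratio at most $2$, with two assignments of features in $[1,2]$.*

The proof encodes a dual solution of (2) in a reversible Gaussian chain. One linear functional of the state sets the degree, and another sets the feature. Reflecting the noise at each step reverses the final feature while barely moving the degrees along the way.

**Corollary 4.2.** *We have $\Omega_N(h,\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $h$ is a polynomial of order at most $2N-1$. In that case*

$$\frac{\|h\|_{\rm c}}{2000N^{5/2}}\le\sup_{\varepsilon>0}\frac{\Omega_N(h,\varepsilon)}{\varepsilon}\le12\kappa c_X\|h\|_{\rm c}.$$

So the least sufficient height for a filter of order $K\ge1$ is exactly $\lfloor K/2\rfloor+1$. The coefficients do determine the Lipschitz constant, up to a polynomial factor. The next results show that this constant can greatly overstate the effect of a perturbation of a given size.

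### 4.3. Stability of Three Families of Filters

**Lipschitz filters.** Here both the order and the coefficients drop out of the bound.

**Theorem 4.3.** *There are absolute constants $C,c>0$ such that the following hold for $0<\varepsilon\le1/2$.*

*(i) Every polynomial $h$ of order at most $2N-1$ satisfies*

$$\Omega_N(h,\varepsilon)\le C\kappa c_X\Big(|h(0)|\,\varepsilon+\frac{\mathrm{Lip}(h)}{\log(1/\varepsilon)}\Big).$$

*(ii) Let $C\log(1/\varepsilon)\le K\le1/\varepsilon$. There are a $1$-Lipschitz polynomial filter of order at most $K$ and two forests, with maximum degree $3$, features in $\{1,2\}$ and at most $n$ nodes each, such that $\sum_{k\le K}\tau_k\le\varepsilon n$ and the outputs differ by at least $cn/\log(1/\varepsilon)$.*

**Analytic filters.** For $0<\theta\le1$ define the lens

$$\mathcal L_\theta=\{\tanh\zeta:|\mathrm{Im}\,\zeta|<\pi\theta/4\}.$$

It has corners at $\pm1$, and $\mathcal L_1$ is the unit disc.

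**Theorem 4.4.** *Let $h\not\equiv0$ be analytic in a neighborhood of $[-1,1]$. Let $\theta^*$ be the supremum of the $\theta\le1$ for which $h$ extends holomorphically to $\mathcal L_\theta$. With $N(\varepsilon)=\lceil\log^2(1/\varepsilon)\rceil$,*

$$\liminf_{\varepsilon\to0}\frac{\log\Omega_{N(\varepsilon)}(h,\varepsilon)}{\log\varepsilon}=\theta^*.$$

For example, the band-pass filter $1/(\lambda^2+y^2)$ with $0<y<1$ has optimal Hölder exponent $\frac4\pi\arctan y$.

**Bounded filters.** For $T_K$ at distance $e^{-cK}$ per node, the right side of (1) is exponentially large whenever $c<\log(1+\sqrt2)\approx0.881$. For trees whose height is a large multiple of $K$, the true threshold is $\pi/4\approx0.785$.

**Theorem 4.5.** *(i) If $c>\pi/4$, there are $A,C,c'>0$, depending only on $c$, such that $\Omega_N(h,e^{-cK})\le C\kappa c_Xe^{-c'K}$ whenever $K\ge1$, $N\ge AK$, $\deg h\le K$ and $\|h\|_\infty\le1$.*

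*(ii) If $0<c<\pi/4$, then $\liminf_{K\to\infty}\Omega_{\lceil AK\rceil}(T_K,e^{-cK})\ge1/40$ for every $A>0$.*

### 4.4. Generalization of Spectral GNNs

Consider source and target distributions on labeled admissible graphs with at most $n$ nodes. Let $R_S,R_T$ be the risks under the absolute loss. Let $\mathbb W_1$ be the optimal transport cost between the two graph marginals for the cost $\sum_{k\le N}\tau_k$. The argument of Shen et al. (2018) gives the following counterpart of Theorem 4.9 of Guo et al.

**Corollary 4.6.** *Let $\mathcal H$ be a class of real-valued networks with common constants $K_\phi,L$. For every $F\in\mathcal H$,*

$$R_T(F)\le R_S(F)+24\kappa c_XK_\phi L\,n\,\sup_h\mathcal K_{2N-1}(h,\mathbb W_1/n)+\inf_{F'\in\mathcal H}[R_S(F')+R_T(F')],$$

*where $h$ ranges over the filters used in $\mathcal H$.*

## 5. Conclusion

On admissible graphs, the stability of a spectral GNN under the modified tree mover's distance reduces to a question about one function of one variable: how well the filter can be approximated by polynomials of order $2N-1$ with small coefficients. The coefficient bound of Guo et al. describes the limit of very small perturbations, and Theorem 4.1 covers all scales.

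## 6. Alternative Views

One may prefer a guarantee that assumes nothing about degrees. Proposition 3.3 shows that the coefficient bound is then the right one. One may instead care only about sparse graphs. The graphs in our general lower bound have large degrees, and for bounded degree we prove sharpness only in Theorem 4.3(ii). We have not determined the best power of $N$ in Theorem 4.1. Like (1), our results concern one filtering layer with random-walk normalization.

## A. Notations

| Notation | Description |
|---|---|
| $\tau_k$ | Modified tree mover's distance for trees of height $k$ |
| $\kappa,\ c_X$ | Bounds on the degree ratio and the feature norms |
| $\lVert p\rVert_{\rm c}$ | Largest absolute monomial coefficient of $p$ |
| $\mathcal K_M,\ \Omega_N$ | The functional (2), and the worst output change per node |
| $\Delta_j$ | $\mathbf 1^\top\mathbf P_a^j\mathbf Z_a-\mathbf 1^\top\mathbf P_b^j\mathbf Z_b$ |
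| $\mathsf W_V(\mu,\mu')$ | Optimal transport cost between probability measures for the cost $V$ |

## B. Proofs

The classical theorems used below are stated in Appendix C.

### B.1. Proof of Theorem 3.1

For continuous $g$ we have $\mathrm{pool}_g(\mathcal G)=(\mathbf D^{-1/2}\mathbf 1)^\top g(\hat{\mathbf P})\mathbf D^{1/2}\mathbf Z$. The spectral theorem gives

$$\|\mathrm{pool}_g(\mathcal G)\|\le L\,\Gamma(\mathcal G)\,\|g\|_\infty. \tag{3}$$

This step does not use homogeneity.

If $f$ is positively homogeneous, then $\mathbf 1^\top\mathbf P^k\mathbf Z$ is the sum of $f$ over all leaf labels at height $k$. An optimal alignment therefore gives $\|\Delta_k\|\le L\tau_k$, which is the estimate of Guo et al. Write $h=p+(h-p)$, apply this estimate to $p$ and (3) to $h-p$, and use that $\phi$ is Lipschitz. ∎

### B.2. Proof of Theorem 3.4

**Lemma B.1.** *For admissible graphs, $\|\Delta_0\|\le L\tau_0$, and $\|\Delta_{k+j}\|\le6\kappa c_XL\,\tau_k$ whenever $0\le j<k$.*

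*Proof.* The first claim follows from the two properties of $L$. For the second, fix an optimal alignment for $\tau_k$.

**Degree mismatches.** For a matched pair $\zeta$ of walks ending at $u$ and $v$, put

$$\delta(\zeta)=1-\frac{\min(d_u,d_v)}{\max(d_u,d_v)}.$$

Give each matched pair of roots the mass $m=1$, and each matched child of $\zeta$ the mass $m(\zeta)/\max(d_u,d_v)$. Then $m(\zeta)$ is at most the weight of either walk in $\zeta$. The matched children of $\zeta$ have total mass $m(\zeta)(1-\delta(\zeta))$.

For a matched pair of roots $o$, let $\Theta_o^t$ be the sum of $m(\zeta)\delta(\zeta)$ over the matched pairs at levels $0,\dots,t-1$ of its trees. The pairs at level $t$ then have total mass $1-\Theta_o^t$. Write $\Theta_o=\Theta_o^k$, and let $U_o$ be the cost of the matched leaves below $o$.

The unmatched children of $\zeta$ have total weight at least $m(\zeta)\delta(\zeta)$, and each unmatched root has weight $1$. The subtrees below these nodes are disjoint and entirely unmatched. Since all features have norm at least $1$,

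$$\tau_k\ge\sum_o(U_o+\Theta_o)+|n_a-n_b|. \tag{4}$$

**The forward walk.** Let $\mathbf y_a(u)$ be row $u$ of $\mathbf P_a^k\mathbf Z_a$, and define $\mathbf y_b$ likewise. These rows have norm at most $Lc_X$.

Fix $o=(u,v)$. In each of its two trees, the leaf weights dominate the masses and exceed them by $\Theta_o$ in total. For a matched pair of leaves with weights $q,q'$ and features $\mathbf x,\mathbf x'$,

$$m\|\mathbf x-\mathbf x'\|\le\|q\mathbf x-q'\mathbf x'\|+c_X(q-m)+c_X(q'-m).$$

Summing over these pairs gives

$$\|\mathbf y_a(u)-\mathbf y_b(v)\|\le L\sum m\|\mathbf x-\mathbf x'\|+2Lc_X\Theta_o\le L(U_o+4c_X\Theta_o). \tag{5}$$

**The reversed walk.** Let $g_a(u)=(\mathbf 1^\top\mathbf P_a^j)_u$. By reversibility,

$$g_a(u)=\sum_{u'}\mathbf P_a^j(u,u')\,\frac{d_u}{d_{u'}}\in(0,\kappa],$$

and likewise for $g_b$. Let $\zeta$ be a matched pair at level $j$ below $o$, ending at $u'$ and $v'$. The smaller of $d_u/d_{u'}$ and $d_v/d_{v'}$ is at least $(1-\delta(o))(1-\delta(\zeta))$ times the larger. So they differ by at most $\kappa(\delta(o)+\delta(\zeta))$.

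The level-$j$ weight not covered by the masses contributes a number in $[0,\kappa\Theta_o^j]$ to each of $g_a(u)$ and $g_b(v)$. Since $j<k$ and $\delta(o)=\Theta_o^1$,

$$|g_a(u)-g_b(v)|\le\kappa\big(\delta(o)+\Theta_o^{j+1}\big)\le2\kappa\Theta_o. \tag{6}$$

**Combining the two.** We have $\Delta_{k+j}=\sum_ug_a(u)\mathbf y_a(u)-\sum_vg_b(v)\mathbf y_b(v)$. By (5), (6) and then (4),

$$\|\Delta_{k+j}\|\le\kappa L\sum_o(U_o+6c_X\Theta_o)+\kappa Lc_X|n_a-n_b|\le6\kappa c_XL\,\tau_k.\qquad∎$$

Now let $\deg p\le2N-1$. Bound $\Delta_0$ by $\tau_0$, and bound $\Delta_i$ by $\tau_{\lfloor i/2\rfloor+1}$ for $i\ge1$. Each $\tau_k$ is used at most twice. Admissible graphs have $\Gamma\le\sqrt\kappa\,c_Xn$, so with (3) we obtain

$$\|F_h(\mathcal G_a)-F_h(\mathcal G_b)\|\le12\kappa c_XK_\phi L\Big(\|p\|_{\rm c}\sum_{k\le N}\tau_k+n\|h-p\|_\infty\Big). \tag{7}$$

Minimizing over $p$ proves the theorem. ∎

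### B.3. From Reversible Chains to Graphs, and Proof of Proposition 3.3

A *template* consists of the following data on a finite state set:

- a symmetric nonnegative matrix $Q$ with total sum $1$ and positive row sums $\pi_s$;
- positive weights $w_s$;
- two feature assignments $x^+,x^-$ with values in $[1,2]$.

Put $\mathsf P(s,s')=Q(s,s')/\pi_s$, $\bar w=\sum_s\pi_sw_s$ and $\mu_s=\pi_sw_s/\bar w$. Define

$$V_0(s,s')=|x^+_s-x^-_{s'}|,\qquad V_\ell(s,s')=\frac{4|w_s-w_{s'}|}{\max(w_s,w_{s'})}+\mathsf W_{V_{\ell-1}}\big(\mathsf P(s,\cdot),\mathsf P(s',\cdot)\big),$$

and $v_k=\mathsf W_{\min(V_k,4)}(\mu,\mu)$.

**Lemma B.2.** *For every template there is a sequence of graphs of degree ratio at most $\max w/\min w$, each with two feature assignments in $[1,2]$, with the following properties. For every $k$, $\limsup\tau_k/n\le v_k$. For every continuous $h$, the output difference of the identity network, divided by the number $n$ of nodes, tends to $\mu^\top h(\mathsf P)(x^+-x^-)$.*

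*Proof.* Both $v_k$ and $\mu^\top h(\mathsf P)(x^+-x^-)$ are continuous in $(Q,w)$. We can approximate $(Q,w)$ by rational data without increasing $\max w/\min w$. So it suffices to treat rational data.

**The graph.** Choose $D$ so that all $d_s=D/w_s$ and all $e_{ss'}=d_s\mathsf P(s,s')$ are even integers. Choose $n$ so that all $n_s=n\mu_s$ are integers larger than every degree. The symmetry of $Q$ gives $n_se_{ss'}=n_{s'}e_{s's}$.

Create a class of $n_s$ nodes for each state $s$, with features $x_s^\pm$. Inside class $s$, place a circulant graph of degree $e_{ss}$. For each unordered pair $s\ne s'$, join node $i\in\{0,\dots,n_s-1\}$ of class $s$ to nodes $ie_{ss'},\dots,(i+1)e_{ss'}-1$ of class $s'$, taken modulo $n_{s'}$.

This graph is simple, and every node of class $s$ has exactly $e_{ss'}$ neighbors in class $s'$. So $\mathbf P$ acts on class functions as $\mathsf P$, and the output difference is $n\,\mu^\top h(\mathsf P)(x^+-x^-)$.

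**The distance.** Let $\mathrm{TD}_\ell(u,v)$ be the distance between the height-$\ell$ tree of $u$ under $x^+$ and that of $v$ under $x^-$. The labels of each tree sum to at most $2$, so $\mathrm{TD}_\ell\le4$.

Suppose $d=d_u\le d'=d_v$; the other case is symmetric. The child subtrees at $u'$ and $v'$ are height-$(\ell-1)$ trees with labels scaled by $1/d$ and $1/d'$. Their distance is therefore at most

$$\mathrm{TD}_{\ell-1}(u',v')/d'+2(1/d-1/d').$$

Let $\Pi$ couple the uniform distributions on the two neighborhoods. Use the transport plan $d\,\Pi$ between the children, and send the remaining mass $d'-d$ to blanks at cost at most $2/d'$ per unit. This gives

$$\mathrm{TD}_\ell(u,v)\le\mathbb E_\Pi\mathrm{TD}_{\ell-1}+4(1-d/d').$$

Any coupling of classes lifts to nodes by sampling uniformly within the classes. By induction, $\mathrm{TD}_\ell(u,v)\le V_\ell(s,s')$ for $u$ in class $s$ and $v$ in class $s'$. Lifting once more at the roots gives $\tau_k\le nv_k$. ∎

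*Proof of Proposition 3.3.* Take states $0,\dots,K$, with $Q(s,s+1)=Q(s+1,s)$ proportional to $B^s$ and all other entries zero. Let $w_0=B^K$, let the other weights be $1$, and put $x^\pm_s=(3\pm t_s\,\mathrm{sgn}\,\alpha_s)/2$.

As $B\to\infty$, the law $\mu^\top\mathsf P^k$ concentrates on state $k$, for each $k\le K$. Coupling the chain with itself gives $\limsup v_k\le t_k$. Also $\mu^\top h(\mathsf P)(x^+-x^-)\to\sum_k|\alpha_k|t_k$. Apply Lemma B.2. ∎

### B.4. Proof of Theorem 4.1

The upper bound is Theorem 3.4. For the lower bound, put $\varepsilon'=\varepsilon/(100N^{5/2})$ and $\mathcal K=\mathcal K_{2N-1}(h,\varepsilon')$. We may assume $\mathcal K>0$.

**Step 1: a dual measure.** We use the standard duality between approximation and moment matching (see Lepski et al., 1999; Polyanskiy et al., 2017). Call a signed measure $\nu$ on $[-1,1]$ *feasible* if its total variation is at most $1$ and its moments $m_j=\int\lambda^jd\nu$ satisfy $\sum_{j=0}^{2N-1}|m_j|\le\varepsilon'$. Writing $h=(h-p)+p$ shows that

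$$\Big|\int h\,d\nu\Big|\le\mathcal K\quad\text{for every feasible }\nu. \tag{8}$$

The map $g\mapsto\mathcal K_{2N-1}(g,\varepsilon')$ is a seminorm on $C[-1,1]$. It is at most $\|g\|_\infty$, and at most $\varepsilon'\|g\|_{\rm c}$ on polynomials of order at most $2N-1$. The Hahn–Banach and Riesz theorems therefore give a feasible $\nu$ with $\int h\,d\nu=\mathcal K$.

The vector $(\int h\,d\nu,m_0,\dots,m_{2N-1})$ lies in the convex hull of the compact set of points $\pm(h(\lambda),1,\lambda,\dots,\lambda^{2N-1})$. So we may take $\nu=\sum_{i=1}^I\nu_i\delta_{\lambda_i}$ to be finitely supported.

**Step 2: a Gaussian chain.** Let $\lambda_0=\sqrt{N/(N+1)}$ and $\Lambda=\mathrm{diag}(\lambda_0,\lambda_1,\dots,\lambda_I)$. Define $a,b\in\mathbb R^{I+1}$ by

$$a_0=0,\quad b_0=1,\qquad a_i=\sqrt{|\nu_i|},\quad b_i=\mathrm{sgn}(\nu_i)\sqrt{|\nu_i|}\quad(i\ge1).$$

Then $\langle a,\Lambda^jb\rangle=m_j$ for all $j$, and $\|a\|^2+\|b\|^2\le3$.

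Let $g_0,g_1,\dots$ be independent standard Gaussian vectors. Put $B_0=\mathbf I$, $B_s=(\mathbf I-\Lambda^2)^{1/2}$ for $s\ge1$, and

$$\xi_t=\sum_{s=0}^t\Lambda^{t-s}B_sg_s.$$

Each $\xi_t$ is standard Gaussian, and the pair $(\xi_0,\xi_1)$ is exchangeable.

**Step 3: reflection.** We use a discrete-time variant of reflection coupling (Lindvall & Rogers, 1986). Fix $0\le k\le N$. For $s\le k$ put

$$u_s=B_s\Lambda^{k-s}b,\qquad g_s'=g_s-2\frac{\langle g_s,u_s\rangle}{\|u_s\|^2}u_s.$$

Coordinate $0$ ensures that

$$\|u_s\|^2\ge\lambda_0^{2N}(1-\lambda_0^2)\ge\frac1{e(N+1)}\ge\frac1{2eN}.$$

The $g'_s$ are again independent standard Gaussian vectors. Let $\xi'$ be the chain they drive. Since $\langle b,\xi_k\rangle=\sum_s\langle g_s,u_s\rangle$,

$$\langle b,\xi_k'\rangle=-\langle b,\xi_k\rangle. \tag{9}$$

For $0\le t\le(k-1)_+$ we have

$$\langle a,\xi_t-\xi_t'\rangle=2\sum_{s=0}^t\frac{\langle g_s,u_s\rangle}{\|u_s\|^2}\,c_s,\qquad c_s=\langle B_s\Lambda^{t-s}a,u_s\rangle.$$

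Here $c_0=m_{t+k}$, and $c_s=m_{t+k-2s}-m_{t+k-2s+2}$ for $s\ge1$. All these indices lie in $[0,2N-1]$, and each occurs at most twice. So $\sum_s|c_s|\le2\varepsilon'$. The variance of the displayed variable is $4\sum_sc_s^2/\|u_s\|^2\le32eN\varepsilon'^2$. Hence

$$\mathbb E|\langle a,\xi_t-\xi_t'\rangle|\le4\sqrt{2eN}\,\varepsilon'. \tag{10}$$

**Step 4: a finite template.** For an integer $J$, partition $\mathbb R^{I+1}$ into the cubes of side $1/J$ that tile $[-J,J)^{I+1}$, together with the complement of their union. These cells are the states. Pick a point $y_s$ in each cell $s$, and set

$$Q(s,s')=\Pr(\xi_0\in s,\ \xi_1\in s'),\qquad w_s=3+\sin\langle a,y_s\rangle,\qquad x_s^\pm=\frac{3\pm\sin\langle b,y_s\rangle}2.$$

This is a template with $2\le w\le4$. It does not depend on $k$.

We realize its stationary chain as follows. Put $\eta_0=g_0$, and let $S_t$ be the cell of $\eta_t$. Using fresh randomness, draw $\bar\eta_t$ from the standard Gaussian law conditioned on $S_t$. Then put $\eta_{t+1}=\Lambda\bar\eta_t+B_{t+1}g_{t+1}$. For fixed $k$, construct $S'_t$ from the $g'_s$ in the same way, with independent resampling. Given the past of both cell processes, each of them moves according to $\mathsf P$.

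The vectors $\eta_t$ and $\bar\eta_t$ are standard Gaussian and lie in the cell of $y_{S_t}$. So the distances between these three points tend to $0$ in probability as $J\to\infty$. Since $\eta_{t+1}-\xi_{t+1}=\Lambda(\bar\eta_t-\xi_t)$, induction gives

$$y_{S_t}\to\xi_t,\qquad y_{S'_t}\to\xi_t'\qquad\text{in probability.} \tag{11}$$

**Step 5: the distance is small.** Write $e_t=\mathbb E|w_{S_t}-w_{S'_t}|$. Unrolling the definition of $V_k$ gives

$$\mathbb EV_k(S_0,S_0')\le\mathbb E|x^+_{S_k}-x^-_{S'_k}|+2\sum_{t<k}e_t.$$

The law of $(S_0,S_0')$ has marginals $\pi$, whereas $v_k$ requires marginals $\mu$. Multiply this law by $\min(w_s,w_{s'})/\bar w$, which is at most $2$. The result has marginals dominated by $\mu$, and its missing mass is $e_0/(2\bar w)\le e_0/4$. Complete it to a coupling of $\mu$ with itself, at cost at most $4$ per unit of added mass. Then

$$v_k\le2\,\mathbb E|x^+_{S_k}-x^-_{S'_k}|+5\sum_{t=0}^{(k-1)_+}e_t.$$

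By (9) and (11), the first term tends to $0$. By (10) and (11), $\limsup_Je_t\le4\sqrt{2eN}\,\varepsilon'$. There are $1+N(N+1)/2\le2N^2$ pairs $(k,t)$, so

$$\limsup_{J\to\infty}\sum_{k=0}^Nv_k\le40\sqrt{2e}\,N^{5/2}\varepsilon'<\varepsilon. \tag{12}$$

**Step 6: the outputs are far apart.** Consider the functionals $\Phi_J(g)=\mu^\top g(\mathsf P)(x^+-x^-)$ on $C[-1,1]$. By the spectral theorem in $L^2(\pi)$, they have norm at most $2$.

For centered jointly Gaussian $X,Y$, the product formula for sines gives

$$\mathbb E[\sin X\sin Y]=e^{-(\mathbb EX^2+\mathbb EY^2)/2}\sinh(\mathbb EXY).$$

By (11) we have $\bar w\to3$ and, for every $j\ge0$,

$$\Phi_J(\lambda^j)\to\tfrac13\,\mathbb E\big[(3+\sin\langle a,\xi_0\rangle)\sin\langle b,\xi_j\rangle\big]=\beta\sinh m_j,$$

where $\beta=\frac13e^{-(\|a\|^2+\|b\|^2)/2}\ge\frac13e^{-3/2}$.

Let $\nu^{(\ell)}$ be the image of $\nu^{\otimes\ell}$ under multiplication of the coordinates. It has total variation at most $1$ and moments $m_j^\ell$. Since $|m_j|\le1$, it is feasible. The measure $\beta\sum_{\ell\text{ odd}}\nu^{(\ell)}/\ell!$ has moments $\beta\sinh m_j$. By the density of polynomials and (8),

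$$\lim_{J\to\infty}\Phi_J(h)=\beta\sum_{\ell\text{ odd}}\frac1{\ell!}\int h\,d\nu^{(\ell)}\ge\beta\,(2-\sinh1)\,\mathcal K>\frac{\mathcal K}{20}. \tag{13}$$

Fix $J$ large enough for the strict inequalities in (12) and (13) to hold, and apply Lemma B.2. ∎

*Proof of Corollary 4.2.* As $\varepsilon\downarrow0$, the quantity $\mathcal K_{2N-1}(h,\varepsilon)$ decreases to the distance from $h$ to the polynomials of order at most $2N-1$. If $h$ is such a polynomial, equivalence of norms gives $\|h-p\|_\infty\ge\varepsilon\|h-p\|_{\rm c}$ for all such $p$ once $\varepsilon$ is small. So $\mathcal K_{2N-1}(h,\varepsilon)\le\varepsilon\|h\|_{\rm c}$ always, with equality for small $\varepsilon$. Both claims now follow from Theorem 4.1. ∎

### B.5. Proof of Theorem 4.3

**(i)** This part follows the approach of Kong & Valiant (2017). Let $m=\lfloor\frac12\log_3(1/\varepsilon)\rfloor$, and let $p$ be a best approximation of $h-h(0)$ of order at most $m$. Then $\deg p\le2N-1$ and $\|p\|_\infty\le2\,\mathrm{Lip}(h)$.

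By Theorem C.1 the error is $O(\mathrm{Lip}(h)/(m+1))$. Theorem C.2 on the unit circle and Cauchy's estimate give $\|p\|_{\rm c}\le3^m\|p\|_\infty\le2\,\mathrm{Lip}(h)\,\varepsilon^{-1/2}$. Insert $p+h(0)$ into (2) and apply Theorem 3.4.

**(ii) The forests.** Let $\mathcal B_H$ be the ball of radius $H$ in the $3$-regular tree, with feature $2$ on the leaves and $1$ elsewhere. Take $H=\lceil\log_2(96/\varepsilon^3)\rceil$ and $H'>H$. Let $\mathcal G_b=\mathcal B_{H'}$, and let $\mathcal G_a$ consist of $2^{H'-H}$ copies of $\mathcal B_H$. Both have $\ell=3\cdot2^{H'-1}$ leaves and at most $n=2\ell$ nodes.

**Their distance.** Call a node *high* if its distance from the leaves is at least $H$. Each graph has at most $2\ell\,2^{-H}$ high nodes. The remaining nodes induce isomorphic subgraphs, with the same features and the same original degrees. Match the walks that avoid high nodes, which costs nothing.

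Let $\mathbf d$ be the degree vector. We have $\mathbf 1^\top\mathbf P^t\le\mathbf d^\top\mathbf P^t=\mathbf d^\top$ entrywise. So in each graph the other walks of length $k$ have total weight at most $6(k+1)\ell\,2^{-H}$. Therefore

$$\sum_{k\le K}\tau_k\le24(K+1)^2\ell\,2^{-H}\le\varepsilon n.$$

**Their outputs.** On $\mathcal B_H$, the distance of the random walk from the leaves is a birth–death chain on $\{0,\dots,H\}$. From interior states it moves up with probability $1/3$. Let $\rho_H$ be its spectral measure at state $0$. Let $g(\lambda)$ be the distance from $\lambda$ to its $H+1$ eigenvalues, so that $g(1)=0$.

Since $\mathbf 1=\frac13\mathbf d+\frac23\mathbf 1_{\rm leaves}$, $\mathbf d^\top g(\mathbf P)=0$ and $g(\mathbf P)\mathbf 1=0$, we get

$$\mathrm{pool}_g(\mathcal G_a)=\tfrac23\ell\int g\,d\rho_H=0,\qquad\mathrm{pool}_g(\mathcal G_b)=\tfrac23\ell\int g\,d\rho_{H'}.$$

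As $H'\to\infty$, each moment of $\rho_{H'}$ stabilizes. So $\rho_{H'}$ converges weakly to the spectral measure $\rho$ of the chain on $\{0,1,\dots\}$, which is the radial walk on the canopy tree (Aizenman & Warzel, 2006).

By the Schur complement formula, the Stieltjes transform of $\rho$ is $1/(z-\frac23s(z))$, where $s(z)=1/(z-\frac29s(z))$. Stieltjes inversion gives the density

$$\frac{\sqrt{8-9\lambda^2}}{4\pi(1-\lambda^2)}\qquad\text{on }|\lambda|<\sqrt8/3.$$

This exceeds $1/6$ on $[-\frac12,\frac12]$. On at least half of that interval, $g\ge1/(4(H+1))$. Hence $\int g\,d\rho\ge1/(48(H+1))$, and for large $H'$ the two outputs differ by at least $n/(150(H+1))$.

**A polynomial filter.** Convolve the even $2$-Lipschitz function $g(2\cos t)$ with the kernel of order $K$ from Theorem C.1. The result is $2$-Lipschitz and has the form $p(2\cos t)$ with $\deg p\le K$. On $[-1,1]$ we get $|p'|\le2/\sqrt3$ and $\|g-p\|_\infty=O(1/K)$.

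By (3), replacing $g$ with $p$ changes the outputs by $O(n/K)$. Since $H=O(\log(1/\varepsilon))$, the filter $p/2$ works when $C$ is large. ∎

### B.6. Proofs of Theorems 4.4 and 4.5

These proofs adapt Bernstein's classical treatment of analytic functions, with lenses in place of ellipses. Polyanskiy et al. (2017) use the three-lines theorem in a similar way for a related linear program.

**Lemma B.3.** *Let $\theta,r,\varepsilon\in(0,1)$ and $r^{M+1}\le(1-r)\varepsilon$. Suppose the filter $h$ is holomorphic near the closure of $r^{-1}\mathcal L_\theta$ and bounded by $H$ on it. Then $\mathcal K_M(h,\varepsilon)\le C_\theta H\varepsilon^\theta$.*

*Proof.* Put $\beta=\pi\theta/4$, and define $\omega$ by $e^{-\pi\omega/4}=\varepsilon$. Let $\tilde h(\zeta)=h(r^{-1}\tanh\zeta)$, and define the entire function

$$\Psi(u)=\frac1{2\pi i}\int\tilde h(\zeta)\,e^{-(\zeta-u)^2}\,\frac{1-e^{\pm i\omega(\zeta-u)}}{\zeta-u}\,d\zeta.$$

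The integral runs over the positively oriented boundary of the strip $|\mathrm{Im}\,\zeta|<\beta$, and $\pm$ is the sign of $\mathrm{Im}\,\zeta$.

For real $u$, Cauchy's formula shows that the term $1$ contributes $\tilde h(u)$. So $|\Psi(u)-\tilde h(u)|\le C_\theta He^{-\beta\omega}=C_\theta H\varepsilon^\theta$.

For $|\mathrm{Im}\,u|=\pi/4$ we have $|\zeta-u|\ge\pi/4-\beta$ and $|e^{\pm i\omega(\zeta-u)}|\le\varepsilon^{\theta-1}$. So $|\Psi(u)|\le C_\theta H\varepsilon^{\theta-1}$ on these two lines. The function $\Psi$ is bounded between them, and Theorem C.3 extends the estimate to the whole strip.

Thus $\Psi(\mathrm{artanh}(r\lambda))$ is holomorphic for $|\lambda|<1/r$, and its $j$-th Taylor coefficient has modulus at most $C_\theta H\varepsilon^{\theta-1}r^j$. The terms of order above $M$ contribute at most $C_\theta H\varepsilon^\theta$ on $[-1,1]$. Insert the real part of the Taylor polynomial of order $M$ into (2). ∎

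*Proof of Theorem 4.4.* Let $0<\theta<\theta^*$. Then $h$ is holomorphic near the closure of $\mathcal L_\theta$, and hence near that of $r^{-1}\mathcal L_\theta$ for some $r<1$. For small $\varepsilon$, Lemma B.3 applies with $M=2N(\varepsilon)-1$. By Theorem 4.1, the lower limit is at least $\theta$.

Conversely, suppose $\Omega_{N(\varepsilon)}(h,\varepsilon)\le\varepsilon^\theta$ for all small $\varepsilon$. Apply the lower bound of Theorem 4.1 at $\varepsilon=2^{-j}$. It yields polynomials $p^{(j)}$ of order $O(j^2)$ with

$$\|h-p^{(j)}\|_\infty=O(j^52^{-j\theta}),\qquad\max_{|z|\le1}|p^{(j)}(z)|=O(j^72^{j(1-\theta)}).$$

If $\theta>1$, this forces $h\equiv0$, which is excluded. So $\theta\le1$. Apply Theorem C.3 to $(p^{(j+1)}-p^{(j)})\circ\tanh$ on the strips $0\le\pm\mathrm{Im}\,\zeta\le\pi/4$. For each $\theta'<\theta$ this gives

$$|p^{(j+1)}-p^{(j)}|=O(j^72^{-j(\theta-\theta')})\quad\text{on }\mathcal L_{\theta'}.$$

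So $p^{(j)}$ converges locally uniformly on $\mathcal L_\theta$ to an extension of $h$, and $\theta\le\theta^*$. ∎

*Proof of Theorem 4.5.* **(i)** For $z=\tanh\zeta$ with $\zeta=u+iy$ and $|y|\le\pi/4$, the two values of $z+\sqrt{z^2-1}$ are $(\sinh\zeta\pm i)/\cosh\zeta$. In the notation of Theorem C.2, therefore,

$$\varrho(z)^2=\frac{\cosh u+\sin|y|}{\cosh u-\sin|y|}.$$

So on $\mathcal L_\theta$ we have $\log\varrho\le\mathrm{artanh}\sin(\pi\theta/4)=\pi\theta/4+O(\theta^3)$.

Since $c>\pi/4$, we can choose $\theta$ small, and then $r<1$ and $c'>0$, so that $\log\varrho\le c\theta-c'$ on $r^{-1}\mathcal L_\theta$. Choose $A$ so that $r^{2AK}\le(1-r)e^{-cK}$ for all $K\ge1$. Lemma B.3 with $H=e^{(c\theta-c')K}$ gives $\mathcal K_{2N-1}(h,e^{-cK})\le C_\theta e^{-c'K}$. Apply Theorem 4.1.

**(ii)** Let $\eta=(\pi/4-c)/2$, and on $(-1,1)$ define

$$d\nu=\sqrt{\eta K/\pi}\;e^{-\eta K\lambda^2}\cos(K\,\mathrm{artanh}\,\lambda-K\pi/2)\,d\lambda.$$

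Its total variation is at most $1$. The function $z^je^{-\eta Kz^2}e^{iK\,\mathrm{artanh}\,z}$ is bounded and holomorphic on the upper half-disc, and continuous on its closure except at $\pm1$. Move the integral to the upper semicircle, where $\mathrm{Im}\,\mathrm{artanh}\,z=\pi/4$. This bounds every moment of $\nu$ by $\sqrt{\pi\eta K}\,e^{-(c+\eta)K}$. So for large $K$, the measure $\nu$ is feasible in the sense of Appendix B.4, with $N=\lceil AK\rceil$ and $\varepsilon=e^{-cK}$.

Now $T_K(\lambda)=\cos(K\arcsin\lambda-K\pi/2)$. Substitute $\lambda=s/\sqrt K$. For fixed $s$, the product of the two cosines is

$$\tfrac12+\tfrac12\cos(2\sqrt K\,s-K\pi)+o(1).$$

Dominated convergence and the Riemann–Lebesgue lemma give $\int T_K\,d\nu\to1/2$. The claim follows from (8) and Theorem 4.1. ∎

### B.7. Proof of Corollary 4.6

Let $F,F'\in\mathcal H$, and let $(\mathcal G_a,\mathcal G_b)$ couple the two graph marginals. The triangle inequality gives

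$$R_T(F)\le R_S(F)+R_S(F')+R_T(F')+\mathbb E|F(\mathcal G_a)-F(\mathcal G_b)|+\mathbb E|F'(\mathcal G_a)-F'(\mathcal G_b)|.$$

Apply (7) to each of the last two terms, with a fixed approximating polynomial for each. Take the infimum over couplings, then over the two polynomials, and then over $F'$. ∎

## C. Theorems

The following results are classical. For the first two, see DeVore & Lorentz (1993).

**Theorem C.1** (Jackson). *For each $m\ge0$ there is an even nonnegative trigonometric polynomial $\mathsf J_m$ of order at most $m$ with $\int_{-\pi}^\pi\mathsf J_m=1$ and $\int_{-\pi}^\pi|t|\,\mathsf J_m(t)\,dt\le C/(m+1)$, where $C$ is absolute. Consequently, every Lipschitz $g$ on $[-1,1]$ is uniformly within $C\,\mathrm{Lip}(g)/(m+1)$ of a polynomial of order at most $m$.*

**Theorem C.2** (Bernstein). *Let $\varrho(z)=\max_\pm|z\pm\sqrt{z^2-1}|$. Every polynomial $p$ of order at most $m$ satisfies $|p(z)|\le\varrho(z)^m\|p\|_\infty$ for all $z\in\mathbb C$.*

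**Theorem C.3** (Hadamard's three lines). *Let $\Psi$ be bounded and continuous on $0\le\mathrm{Im}\,\zeta\le y$, and holomorphic inside. If $|\Psi|\le M_0$ on the lower line and $|\Psi|\le M_1$ on the upper line, then $|\Psi|\le M_0^{1-t}M_1^t$ on the line $\mathrm{Im}\,\zeta=ty$, for $0\le t\le1$.*
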